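\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Assum}{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\interior}{int}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Stability and Linear Convergence\\ for Expert-Guided Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy gradient update can turn a stabilising controller into a destabilising one. For the linear quadratic regulator with a behavioural cloning penalty, Manna, Naha and Adib Yaghmaie gave conditions under which this does not happen and the updates converge linearly. Their proof obtains a minimiser from coercivity of the loss, and preserves stability through a separate bound on the length of each update. In this paper, we replace both arguments by one observation: a function that lies above the loss, and touches it in the initial sublevel set, attains its minimum over the working region at an interior point. Applied to the loss itself, this produces the optimal gain. Applied to a quadratic upper model, it shows that the next iterate is stabilising. The proof is self-contained and recovers all conclusions with the same constants. It also removes one of the two step-size conditions and all positive definiteness requirements on the cost weights and the noise.
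\end{abstract}

\noindent\textbf{Keywords:} Policy Gradient, LQR, Behavioural Cloning, Majorisation--Minimisation.

\section{Introduction}

In reinforcement learning (RL) for control, the long-run cost is generally finite only for policies that stabilise the system. Even for the Linear Quadratic Regulator (LQR), the stabilising gains form an open set that need not be convex or bounded. A convergence proof for gradient descent must therefore settle two points before it can give a rate. The loss must attain its minimum, and no update may leave the stabilising set.

\citet{manna2025} meet these difficulties in their analysis of Expert-Driven Online RL (EDORL), which adds a behavioural cloning (BC) penalty to the average cost. They assume that a compact convex region of stabilising gains surrounds the initial sublevel set, and that the penalty outweighs any negative curvature of the cost on this region. Their main result (their Theorem~2, which builds on their Theorem~1) states that all exact gradient iterates are stabilising and converge linearly to the unique minimiser. The first point above is settled by proving that the loss is coercive. The second is settled by keeping each update shorter than the margin between the sublevel set and the boundary of the region.

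In this paper, we show that one argument settles both points. Let $f$ be the loss and $\cC$ the region. Suppose that $h\geq f$ on $\cC$, with equality at a gain $K$ in the initial sublevel set. If $Y$ minimises $h$ over $\cC$, then
\[
f(Y)\leq h(Y)\leq h(K)=f(K).
\]
Hence $Y$ is in the sublevel set too, so it is interior to $\cC$ and $\nabla h(Y)=0$. For $h=f$, the point $Y$ is the optimal gain. For the usual quadratic upper model at $K$, the equation $\nabla h(Y)=0$ says that $Y$ is the gradient update of $K$. This leads to two contributions.
\begin{enumerate}
\item We prove both theorems of \citet{manna2025} with no coercivity estimate and no bound on the length of an update. The only property of the LQR cost that we need to establish is that it is twice continuously differentiable.
\item The proof covers every step size $0<\eta\leq1/L$, where $L$ is the original smoothness constant, and it allows singular cost weights and noise covariances. A scalar example shows that both extensions admit new cases.
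\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}, and notation is fixed in Section~\ref{sec:prelim}. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} closes the paper. Complete proofs are in Appendices~\ref{app:bounds}--\ref{app:stab}.

\section{Related Work}
\label{sec:related}

\citet{fazel2018} proved global convergence of policy gradient for the unregularised LQR problem through gradient dominance. \citet{bu2019} and \citet{fatkhullin2021} developed analyses based on coercivity and compact sublevel sets, in discrete and continuous time respectively. The closest work to ours is \citet{manna2025}, whose BC term follows Flow $Q$-learning \citep{park2025}. The problem, the working region, the curvature condition and the conclusions of the two theorems below are due to Manna et al., as is the Hessian estimate in Appendix~\ref{app:bounds}.

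\paragraph{Keeping the iterates stabilising.} \citet[Theorem~1]{hu2023} show that gradient descent on a coercive, twice continuously differentiable function remains in its initial sublevel set for $\eta<2/L$. Their proof enlarges the sublevel set and crosses the update segment in short substeps. \citet[Section~7.1]{bu2019}, who use a quadratic upper model, and \citet[Theorem~4.2]{fatkhullin2021} give related invariance results. These arguments need no convex region, and once coercivity is proved they offer another way to remove the bound on the update length. Our argument uses the region that is already assumed, and needs neither coercivity nor continuation along the segment. We obtain differentiability from the well-known fact that the cost is a rational function of the gain; see \citet[Lemma~1]{hu2023}.

\paragraph{Majorisation--minimisation.} The chain of inequalities in the introduction is the descent property of majorisation--minimisation methods \citep{lange2000}. Viewing a gradient step as the minimiser of a quadratic upper model is also standard \citep{mairal2013}. We use these ideas to show that the constraint $Y\in\cC$ is never active. The remaining steps, from strong convexity to gradient dominance and then to a linear rate, are classical \citep{polyak1963,boyd2004}. We include them in full, so the proofs rely on none of the cited results.

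\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Gains are matrices in $\mathbb{R}^{m\times n}$, with inner product $\langle X,Y\rangle=\Tr(X^\top Y)$ and norm $\|\cdot\|_F$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product and $\vecop$ for column stacking. Hessians refer to the coordinates $\vecop(K)$, and $\mathrm{D}^2f(K)[V,V]:=\vecop(V)^\top\nabla^2f(K)\vecop(V)$. System time is indexed by $k$ and gradient iterations by $t$.

\subsection{Quadratic Models}
For a differentiable function $f$, a point $K$ in its domain and $s>0$, define
\begin{align}
h_{K,s}(Y)&:=f(K)+\langle\nabla f(K),Y-K\rangle+\frac{1}{2s}\|Y-K\|_F^2\notag\\
&\phantom{:}=f(K)-\frac{s}{2}\|\nabla f(K)\|_F^2+\frac{1}{2s}\bigl\|Y-\bigl(K-s\nabla f(K)\bigr)\bigr\|_F^2.
\label{eq:model}
\end{align}
The first line shows that $h_{K,s}(K)=f(K)$. The second shows that the only stationary point of $h_{K,s}$ is $K-s\nabla f(K)$, where it takes its minimum value $f(K)-\frac{s}{2}\|\nabla f(K)\|_F^2$. In this notation, $f$ is $\mu$-strongly convex on a convex set $\cC$ exactly when $h_{K,1/\mu}\leq f$ on $\cC$ for every $K\in\cC$.

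\section{Theoretical Analysis}
\label{sec:theory}

We work in the setting of \citet{manna2025}, under assumptions that are implied by theirs. Remark~\ref{rem:recover} makes the comparison precise.

\subsection{LQR Problem}
The system, the policy and the stage cost are
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Kx_k+z_k,\qquad c(x,u)=\tfrac12x^\top R_xx+\tfrac12u^\top R_uu,
\]
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $w_k\sim\mathcal{N}(0,W_w)$ and $z_k\sim\mathcal{N}(0,W_z)$.

\begin{Assum}[Weights and noise]\label{as:lqr}
The matrices $R_x,R_u,W_w,W_z$ are fixed and positive semidefinite. The random vectors $x_0,w_0,z_0,w_1,z_1,\dots$ are independent, and $\E\|x_0\|_2^2<\infty$.
\end{Assum}

On the set $\cK:=\{K:\rho(A+BK)<1\}$ of stabilising gains, the average cost is
\[
J(K):=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\,c(x_k,u_k).
\]

\subsection{Policy Loss and Expert Data Assumptions}
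Let $\mathcal{D}_{\mathrm e}$ be the expert dataset and $\pi_b$ the behaviour policy fitted to it. Below, $x$ has the empirical state distribution of $\mathcal{D}_{\mathrm e}$, and $z\sim\mathcal{N}(0,W_z)$ is independent of $x$.

\begin{Assum}[Expert data]\label{as:data}
Neither $\mathcal{D}_{\mathrm e}$ nor $\pi_b$ depends on $K$. Moreover, $\E\|\pi_b(x,z)\|_2^2<\infty$, and $G:=\E[xx^\top]\succeq\sigma I_n$ for some $\sigma>0$.
\end{Assum}

For a weight $\alpha>0$, the EDORL policy loss, denoted $l_\varphi^{\mathrm{lin}}$ by \citet{manna2025}, is
\[
f(K):=J(K)+\frac{\alpha}{2}\mathcal{R}(K),\qquad \mathcal{R}(K):=\E\|Kx+z-\pi_b(x,z)\|_2^2.
\]
Starting from a given $K^0\in\cK$, the exact policy gradient iteration is
\begin{equation}
K^{t+1}=K^t-\eta\nabla f(K^t).
\label{eq:update}
\end{equation}

\subsection{Convergence Analysis}
Put $\gamma_0:=f(K^0)$ and $\cK_{\gamma_0}:=\{K\in\cK:f(K)\leq\gamma_0\}$.

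\begin{Assum}[Working region]\label{as:region}
Some compact convex set $\cC\subset\cK$ satisfies $\cK_{\gamma_0}\subset\interior\cC$.
\end{Assum}

We keep the constants of \citet{manna2025}, namely
\begin{align*}
c_J&:=\max_{K\in\cC}\max\{0,-\lambda_{\min}(\nabla^2J(K))\}, & \mu&:=\alpha\sigma-c_J,\\
L_J&:=\max_{K\in\cC}\|\nabla^2J(K)\|_2, & L&:=L_J+\alpha\|G\|_2.
\end{align*}
The dynamics and the expert data enter the analysis only through the following lemma.

\begin{Lem}[Quadratic bounds]\label{lem:bounds}
Under Assumptions~\ref{as:lqr}--\ref{as:region}, the set $\cK$ is open and $J$ and $f$ are infinitely differentiable on it, so the constants above are finite. If $\mu>0$, then $\mu\leq L$ and
\begin{equation}
h_{K,1/\mu}(Y)\leq f(Y)\leq h_{K,\eta}(Y)\qquad\text{for all }K,Y\in\cC\text{ and }0<\eta\leq1/L.
\label{eq:bounds}
\end{equation}
\end{Lem}
\begin{proof}
See Appendix~\ref{app:bounds}.
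\end{proof}

The next lemma is the observation from the introduction. Each theorem uses it once.

\begin{Lem}[Inactive constraint]\label{lem:inactive}
Let Assumption~\ref{as:region} hold, and let $h$ be differentiable on $\cK$. If $h\geq f$ on $\cC$, with equality at some $K\in\cK_{\gamma_0}$, then $h$ has a stationary point in $\cK_{\gamma_0}$.
\end{Lem}
\begin{proof}
See Appendix~\ref{app:inactive}.
\end{proof}

\begin{Theo}[Gradient dominance]\label{thm:dom}
Suppose that Assumptions~\ref{as:lqr}--\ref{as:region} hold and $\alpha\sigma>c_J$. Then $f$ is $\mu$-strongly convex on $\cC$ and has exactly one global minimiser $K_\alpha^*$ over $\cK$. This gain lies in $\cK_{\gamma_0}\subset\interior\cC$, and $f^*:=f(K_\alpha^*)$ satisfies
\begin{equation}
f(K)-f^*\leq\frac{\|\nabla f(K)\|_F^2}{2\mu}\qquad\text{for all }K\in\cC.
\label{eq:dom}
\end{equation}
\end{Theo}
\begin{proof}
See Appendix~\ref{app:dom}.
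\end{proof}

\begin{Theo}[Stability and linear convergence]\label{thm:stab}
In the setting of Theorem~\ref{thm:dom}, take any $0<\eta\leq1/L$. Then $q:=1-\eta\mu\in[0,1)$, the iteration \eqref{eq:update} is well defined, and for every $t\geq0$:
\begin{enumerate}
\item[(i)] $K^t\in\cK_{\gamma_0}$ and $f(K^{t+1})\leq f(K^t)\leq\gamma_0$;
\item[(ii)] $\rho(A+BK^t)<1$;
\item[(iii)] $f(K^t)-f^*\leq q^t(\gamma_0-f^*)$ and $\|K^t-K_\alpha^*\|_F^2\leq(2/\mu)\,q^t(\gamma_0-f^*)$.
\end{enumerate}
\end{Theo}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\begin{Rem}[Recovering the original statements]\label{rem:recover}
\citet{manna2025} assume that $\cC$ contains the closed $r$-neighbourhood of $\cK_{\gamma_0}$ for some $r>0$, which implies Assumption~\ref{as:region}. In addition to our hypotheses, they require
\[
R_x\succ0,\qquad R_u\succ0,\qquad BW_zB^\top+W_w\succ0,\qquad \eta\Gamma_0\leq r,
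\]
where $\Gamma_0:=\max_{K\in\cK_{\gamma_0}}\|\nabla f(K)\|_F$. Their statement also records that this maximum is finite. That holds because $\cK_{\gamma_0}=\{K\in\cC:f(K)\leq\gamma_0\}$ is a closed subset of a compact set. Their Theorems~1 and~2, including the case $\Gamma_0=0$, are therefore special cases of the theorems above, with the same $\mu$, $L$ and $q$.
\end{Rem}

\begin{Rem}[Comparison of the proofs]
The original proof constructs a positive definite stationary covariance and uses its series expansion to bound $J$ from below, once for large gains and once near the stability boundary. These bounds give coercivity, and hence a minimiser and the constant $\Gamma_0$. A further step uses $\eta\Gamma_0\leq r$ to place each update in $\cC$ before descent can be proved. Lemma~\ref{lem:inactive} replaces this whole chain. The two proofs share the differentiability of $J$, the Hessian estimate and the classical passage from strong convexity to a linear rate.
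\end{Rem}

\section{Example}
\label{sec:example}

This section is not needed for the proofs. Take $n=m=1$, $A=B=1$, $R_x=0$, $R_u=6$, $W_w=1$ and $W_z=0$. Let the dataset have the single state $x=1$, with $\pi_b(x,z)=-x$, so that $G=\sigma=1$. For $\alpha=16$, we have $\cK=(-2,0)$ and
\[
f(K)=-\frac{3K}{K+2}+8(K+1)^2=3+\frac{2(K+1)(2K+1)(2K+5)}{K+2}.
\]
The loss tends to $8$ as $K\uparrow0$, so it is not coercive. For $K^0=-1$, the factorisation gives $\cK_{\gamma_0}=[-1,-\frac12]$. Since $J''(K)=12/(K+2)^3>0$, the region $\cC=[-\frac{21}{20},-\frac{9}{20}]$ has $\mu=16$ and $L=16+12(\frac{20}{19})^3<30$. Theorem~\ref{thm:stab} thus applies with $\eta=\frac1{30}$ and $q=\frac7{15}$.

No working region admits this step size under the two original step-size conditions. Indeed, $f'$ increases from $-6$ to $\frac{16}{3}$ on $\cK_{\gamma_0}$, so $\Gamma_0=6$. If $r\leq\frac16$, then $\eta\Gamma_0\leq r$ forces $\eta\leq\frac1{36}$. If $r>\frac16$, then the region contains $-\frac76$, so $L\geq16+12(\frac65)^3>36$ and again $\eta\leq\frac1{36}$.

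\section{Conclusion}
\label{sec:conclusion}

We have given a shorter proof of the stability and convergence guarantees for EDORL in the LQR setting. The optimal gain and each gradient update are both obtained by minimising an upper bound on the loss over the working region, and in both cases the constraint is inactive. This makes coercivity and the bound on the update length unnecessary. Like the original results, ours concern exact gradients and assume the working region and the curvature condition. They do not cover the sampled actor--critic algorithm.

\appendix

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:bounds}
\begin{proof}
\emph{Step 1 (differentiability).}
The set $\cK$ is open because the spectral radius is continuous. For $K\in\cK$, let $F=A+BK$, $\Omega=BW_zB^\top+W_w$ and $S_k=\E[x_kx_k^\top]$. The vectors $x_k,z_k,w_k$ are independent and the last two have mean zero, so
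\begin{align*}
\vecop(S_{k+1})&=(F\otimes F)\vecop(S_k)+\vecop(\Omega),\\
\E\,c(x_k,u_k)&=\tfrac12\Tr\bigl((R_x+K^\top R_uK)S_k\bigr)+\tfrac12\Tr(R_uW_z).
\end{align*}
As $\rho(F\otimes F)=\rho(F)^2<1$, we get $\vecop(S_k)\to(I-F\otimes F)^{-1}\vecop(\Omega)$. The expected stage cost therefore converges, and its limit equals its long-run average $J(K)$. By Cramer's rule, $J$ is a rational function of $K$ whose denominator $\det(I-F\otimes F)$ does not vanish on $\cK$. Next, Assumption~\ref{as:data} lets us expand the square in $\mathcal{R}$, which gives $\Tr(KGK^\top)$ plus an affine function of $K$. Thus $J$ and $f$ are infinitely differentiable on $\cK$, and $c_J$ and $L_J$ are finite because $\cC$ is compact.

\emph{Step 2 (Taylor's formula).}
For $Z\in\cC$ and any $V\in\mathbb{R}^{m\times n}$, the bounds $-c_JI\preceq\nabla^2J(Z)\preceq L_JI$ and $\sigma I\preceq G\preceq\|G\|_2I$ give
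\[
\mu\|V\|_F^2\leq\mathrm{D}^2f(Z)[V,V]=\mathrm{D}^2J(Z)[V,V]+\alpha\Tr(VGV^\top)\leq L\|V\|_F^2.
\]
In particular, $\mu\leq L$. For $K,Y\in\cC$ and $V=Y-K$, Taylor's formula reads
\[
f(Y)=f(K)+\langle\nabla f(K),V\rangle+\tfrac12\mathrm{D}^2f(Z)[V,V]
\]
for some $Z$ on the segment from $K$ to $Y$. Since $Z\in\cC$ by convexity and $L\leq1/\eta$, this proves \eqref{eq:bounds}.
\end{proof}

\section{Proof of Lemma~\ref{lem:inactive}}
\label{app:inactive}
\begin{proof}
Let $Y$ minimise $h$ over the compact set $\cC$. Then $f(Y)\leq h(Y)\leq h(K)=f(K)\leq\gamma_0$, so $Y\in\cK_{\gamma_0}\subset\interior\cC$. Being an interior minimiser, $Y$ satisfies $\nabla h(Y)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dom}}
\label{app:dom}
\begin{proof}
The lower bound in \eqref{eq:bounds} is $\mu$-strong convexity. Lemma~\ref{lem:inactive}, with $h=f$ and $K=K^0$, gives a point $K_\alpha^*\in\cK_{\gamma_0}$ with $\nabla f(K_\alpha^*)=0$. Centred at this point, the lower bound becomes
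\begin{equation}
f(Y)-f^*\geq\frac{\mu}{2}\|Y-K_\alpha^*\|_F^2,\qquad Y\in\cC.
\label{eq:growth}
\end{equation}
On $\cK\setminus\cC$ we have $f>\gamma_0\geq f^*$, so $K_\alpha^*$ is the unique minimiser over $\cK$. Finally, for $K\in\cC$, \eqref{eq:bounds} and \eqref{eq:model} give
\[
f^*\geq h_{K,1/\mu}(K_\alpha^*)\geq f(K)-\frac{\|\nabla f(K)\|_F^2}{2\mu},
\]
which is \eqref{eq:dom}.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}
\label{app:stab}
\begin{proof}
Since $0<\mu\leq L\leq1/\eta$, we have $q\in[0,1)$. Suppose that $K^t\in\cK_{\gamma_0}$, as is the case for $t=0$. By \eqref{eq:bounds}, the model $h_{K^t,\eta}$ lies above $f$ on $\cC$, with equality at $K^t$. By Lemma~\ref{lem:inactive}, it has a stationary point in $\cK_{\gamma_0}$. Its only stationary point is $K^{t+1}$, so $K^{t+1}\in\cK_{\gamma_0}\subset\cK$. Now \eqref{eq:bounds}, \eqref{eq:model} and \eqref{eq:dom} give
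\[
f(K^{t+1})\leq h_{K^t,\eta}(K^{t+1})=f(K^t)-\frac{\eta}{2}\|\nabla f(K^t)\|_F^2\leq f^*+q\bigl(f(K^t)-f^*\bigr).
\]
Induction yields (i), (ii) and the first bound in (iii). The second bound follows from \eqref{eq:growth} with $Y=K^t$.
\end{proof}

\end{document}
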